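# Dissipative truncations of the shot-noise expansion converge at any fixed pulse amplitude in the mean field of inhibitory QIF networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion and third order approximations of synaptic shot noise are the first two members of an infinite hierarchy. We ask whether this hierarchy converges to the complete mean field of a sparse inhibitory network of supra-threshold quadratic integrate-and-fire (QIF) neurons with identical pulses. Let α be the pulse amplitude divided by the square root of the drive. For α > 2, where cluster-activated oscillations have been reported, the coefficients of the truncated mode equations diverge with the order p. We prove that the solutions nevertheless converge, for every fixed α and in-degree, along the dissipative orders p = 2, 3, 6, 7, 10, 11, … The error of the asynchronous state is obtained with its prefactor. It decays as (α/2)^p up to α = 2/e and as exp(−2p/eα) beyond. Away from marginal stability, high orders give the exact number of unstable modes. From smooth positive initial densities they follow the nonlinear evolution on finite time intervals, with an error smaller than any power of 1/p. The convergence is not uniform as the drive vanishes, and it can fail for random amplitudes. At a given input rate, the stationary state tends to a wrong limit for exponential amplitudes, and the firing rate diverges for log-normal ones.

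## I. Introduction

A system driven by discrete random pulses obeys a nonlocal evolution equation. Expanding it in the pulse amplitude gives the Kramers–Moyal series, whose first two terms form the diffusion approximation (DA). By Pawula's theorem [1], no truncation beyond second order preserves the positivity of every density. For this reason higher orders are seldom used.

In neural networks the DA underlies the classical theory of global oscillations (GOs) [2]. Its limitations have been studied by treating the pulses exactly [3,4] and by taking limits of vanishing amplitude [5]. For sparse inhibitory QIF networks, Goldobin, di Volo and Torcini introduced a complete mean field (CMF) which retains the pulses [6], and low-dimensional reductions of it were derived in [7]. Goldobin, Ageeva, di Volo, Tixidre and Torcini [8] compared the CMF numerically with the DA and with the third order approximation (D3A). The D3A improves on the DA, but it misses the re-entrant Hopf line which isolates the cluster-activated GOs at low in-degree.

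Would a sufficiently high order recover the CMF, or does cluster activation lie beyond all orders? The formulas of [8] suggest the second answer. There the pulses enter through a matrix $I_{nm}(\alpha)$, with $\alpha=g/\sqrt I$, and the approximation of order $p$ (D$p$A) replaces each entry by its Taylor polynomial. Every entry has a pole at $\alpha=2i$; for instance $I_{n0}=[\alpha/(2i-\alpha)]^n$. Hence for $\alpha>2$ all these polynomials diverge as $p\to\infty$. The main example of cluster activation in [8] has $\alpha\simeq7.6$.

The closest earlier work known to us is by Risken and Vollmer [9]. They showed that higher truncations can approximate a Poisson process very accurately, and the restriction to $p\equiv2,3 \pmod 4$ already occurs in that example. Their equation is linear, has constant coefficients and is solved by a Fourier integral. We know of no convergence result for the hierarchy of a spiking population. Our starting point is the differential equation for the characteristic function, which goes back to the theory of disordered chains [10] and was used for QIF populations in [11]. The scale $p/\mathrm e$ found below is familiar from Szegő's study of the partial sums of the exponential series [12].

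In the present paper we show that, for fixed $I>0$ and identical pulses, the solutions of the D$p$A converge along these orders even when the equations do not. In Fourier space the neglected terms form a steep wall, which recedes as $p$ grows. For small pulses the wall acts perturbatively. For large pulses the solution is reflected before it reaches the wave numbers responsible for the divergence.

The paper is organized as follows. Section II introduces the hierarchy and its Fourier representation. Section III treats the asynchronous state, its linear stability and the nonlinear evolution. Section IV describes two situations in which the hierarchy fails, and Section V discusses the results. Appendices A–C contain the technical proofs.

## II. Model and Methods

### A. The mean field and its truncations

For drive $I>0$, pulse amplitude $g>0$ and in-degree $K>0$, the CMF is

$$\partial_tP+\partial_V[(V^2+I)P]=K\nu(t)\,[P(V+g,t)-P(V,t)],\qquad \nu=\lim_{V\to\infty}V^2P. \tag{1}$$

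The D$p$A replaces the bracket on the right by $\sum_{j=1}^p g^j\partial_V^jP/j!$. The index $p=\infty$ denotes the CMF. In the balanced scaling of [8] one has $\alpha=g_0/(\sqrt{i_0}K^{3/4})$.

We choose units with $g=1$ and write

$$\varepsilon=\sqrt I=1/\alpha,\qquad R=K\nu .$$

As in [8], the equations are posed for the density $w=(2\pi)^{-1}\sum_n z_n\mathrm e^{-in\psi}$ of the phase $\psi=2\arctan(V/\varepsilon)$, so that $\nu=2\varepsilon w(\pi,t)$. A *solution* is a real smooth function $w$ on the circle with $z_0=1$. It need not be positive, and no cutoff is imposed on $n$.

Below, $c$ and $C$ are positive constants independent of $p$, unless $p$ is said to be fixed.

### B. Fourier representation

Let $L_n$ be the Laguerre polynomials and $\ell_n(x)=\mathrm e^{-\varepsilon x}[L_n-L_{n-1}](2\varepsilon x)$. These functions satisfy

$$\int_0^\infty\ell_n\mathrm e^{ixV}dx=(-1)^n\frac{2\varepsilon\,\mathrm e^{in\psi}}{V^2+\varepsilon^2},\qquad \int_0^\infty\ell_n\ell_m\frac{dx}x=\frac{\delta_{nm}}n .$$

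The first identity gives, for $x\ge0$,

$$f(x,t)\equiv\int P\,\mathrm e^{-ixV}dV=\mathrm e^{-\varepsilon x}+\sum_{n\ge1}(-1)^nz_n^*\,\ell_n(x). \tag{2}$$

The Laguerre expansion is an isomorphism between Schwartz functions on $[0,\infty)$ and rapidly decreasing sequences [13]. Therefore smooth normalized $w$ correspond exactly to Schwartz functions $f$ with $f(0)=1$. In these terms the D$p$A reads

$$\partial_tf=ix\,(f''-U_pf),\qquad U_p=\varepsilon^2-R\,S_p(x), \tag{3}$$

$$S_p=\sum_{j=1}^p\frac{(ix)^{j-1}}{j!},\qquad S_\infty=\frac{\mathrm e^{ix}-1}{ix}=\int_0^1\mathrm e^{isx}ds .$$

Our macroscopic indicator is

$$W=-f'(0)=\pi\nu+i\bar V,$$

the order parameter of [14]. Here $\bar V$ is the principal value of the mean potential.

### C. Dissipative orders

Put $T_p=ixS_p$ and $d_p=-\mathrm{Re}\,T_p=x\,\mathrm{Im}\,S_p$. We call $p$ *dissipative* if $p\equiv2$ or $3\pmod4$. In that case $1-d_p$ is a Taylor polynomial of $\cos x$ ending with a negative term, and so

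$$d_p(x)\ge1-\cos x\ge0. \tag{4}$$

Two solutions driven by the same prescribed input $R(t)\ge0$ then satisfy

$$\frac{d}{dt}\sum_{n\ge1}\frac{|\delta z_n|^2}{n}=\frac d{dt}\int_0^\infty|\delta f|^2\frac{dx}x=-2R\int_0^\infty d_p|\delta f|^2\frac{dx}x\le0 .$$

In particular the D3A is dissipative as long as its input rate is nonnegative. For the remaining orders $p\ge4$ one has $d_p\to-\infty$ as $x\to\infty$, and we do not consider them. **From now on every finite $p$ is dissipative.**

## III. Convergence of the hierarchy

### A. The neglected terms form a wall

Taylor's formula gives $U_p=U_\infty+RE_p$, with

$$E_p=S_\infty-S_p=\frac{(ix)^p}{p!}\int_0^1(1-s)^p\mathrm e^{isx}ds. \tag{5}$$

Define

$$x_p=(p\cdot p!)^{1/p}=\frac p{\mathrm e}+\frac{\ln(2\pi p^3)}{2\mathrm e}+o(1), \tag{6}$$

and note that $p/\mathrm e\le x_p\le p$.

**Lemma 1.**

(a) For all $x\ge0$,
$$E_p(x)=\frac{i^p(x/x_p)^p}{1-ix/p}\,[1+\theta_p(x)],\qquad|\theta_p|\le\frac1{p+1}.$$

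(b) Let $\vartheta=\pi/2-1/6$. For large $p$ and $x\ge x_p$,
$$\mathrm{Re}(\mathrm e^{i\vartheta}E_p)\ge c|E_p|,\qquad |E_p|\ge c\,(x/x_p)^{p-1},\qquad\mathrm{Im}\,S_p\ge c .$$

(c) One has $|S_p^{(j)}|\le C_j[1+(x/x_p)^p]$ for $j\ge0$, and $|T_p^{(j)}|\le C_j(1+d_p)$ for $j\ge1$.

*Proof.* Integrating the derivative of $(1-s)^p\mathrm e^{isx}$ gives

$$(p-ix)\int_0^1(1-s)^p\mathrm e^{isx}ds=1-p\int_0^1s(1-s)^{p-1}\mathrm e^{isx}ds .$$

The last term has modulus at most $1/(p+1)$. This proves (a), for every integer $p\ge1$.

For $x\ge x_p$, part (a) places $\arg E_p$ in $[-\pi+\arctan(1/\mathrm e)-o(1),\,o(1)]$. Since $\arctan(1/\mathrm e)>1/3$ and $|1-ix/p|\le2x/x_p$, the first two bounds of (b) follow.

Let $p'\in\{p,p-1\}$ be congruent to 2 modulo 4. Then $d_p=d_{p'}\ge-x\,\mathrm{Im}\,E_{p'}$, so (a) gives, for large $p$,

$$d_p\ge c\,x|E_{p'}|\qquad(x\ge p/4). \tag{7}$$

This proves the last bound of (b), because $x_p\ge x_{p'}$ for large $p$.

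The first bound of (c) follows from Leibniz's rule in (5) and $p/x_p\le\mathrm e$. For the second, write $T_p^{(j)}=i^j(\mathrm e^{ix}-ixE_{p-j})$ and let $p$ be large.

- If $x\le p/4$, then $|xE_{p-j}|\le x^{p-j+1}/(p-j+1)!$, which is exponentially small in $p$.
- If $x\ge p/4$, then (a) gives $|E_{p-j}|\le C_j|E_{p'}|$, and (7) applies.

For each of the finitely many remaining $p$, the bound holds because $d_p$ is a nonnegative polynomial of degree at least $p-1$. ∎

Thus $U_p$ is close to $U_\infty$ until $x$ approaches $x_p$, and then departs from it over a distance of order one. Both the stationary state and its stability are governed by

$$y''=\left(U_p-\frac{i\lambda}x\right)y,\qquad R>0,\quad\mathrm{Re}\,\lambda\ge0. \tag{8}$$

As shown in Appendix A, Eq. (8) has a unique decaying solution $y_p$ with $y_p(0)=1$, and this solution has no zeros. For the CMF,

$$y_\infty=A(R,\lambda)\,x^{i\alpha(R+\lambda)/2}\mathrm e^{-\varepsilon x}[1+O(1/x)],\qquad y_\infty'/y_\infty=-\varepsilon+O(1/x), \tag{9}$$

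with $A\ne0$. For $\lambda=0$ we write $u_p=y_p$. This is the stationary solution of (3) at input rate $R$, and we set $W_p(R)=-u_p'(0)$.

Near the wall, $U_p(x_p+s)$ approaches $\varepsilon^2+\gamma\exp(\mathrm es)$, where $\gamma=i^pR/(1-i/\mathrm e)$. This exponential potential is solved by the modified Bessel function $\mathsf K_\mu$. Using principal branches, we define

$$\mu=\frac2{\mathrm e\alpha},\qquad Z=\frac{2\sqrt\gamma}{\mathrm e}\exp\frac{\mathrm es}2,\qquad\Phi(s)=\frac2{\Gamma(\mu)}\Big(\frac Z2\Big)^\mu\mathsf K_\mu(Z). \tag{10}$$

The normalization is such that $\Phi\to1$ and $\Phi'\to0$ as $s\to-\infty$. The ratio $\phi_p=y_p/y_\infty$ obeys the exact equation

$$(y_\infty^2\phi_p')'=R\,E_p\,y_\infty^2\phi_p,\qquad\phi_p(0)=1. \tag{11}$$

**Lemma 2.** The following statements hold as $p\to\infty$, uniformly for $(R,\lambda)$ in compact subsets of $\{R>0,\ \mathrm{Re}\,\lambda\ge0\}$.

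(a) $\phi_p(x_p+s)-\Phi(s)\to0$ in $C^1$ on bounded intervals of $s$.

(b) $\phi_p$ and $\phi_p'$ are bounded on $[0,x_p]$, and $\lim_{Y\to\infty}\limsup_p\sup_{[0,x_p-Y]}|\phi_p-1|=0$.

(c) For every $m\ge0$,
$$\int_{x_p}^\infty(x/x_p)^{mp}(|y_p|^2+|y_p'|^2)\,dx\le C_m|y_\infty(x_p)|^2 .$$

The proof is in Appendix A.

### B. The asynchronous state

Define the convergence factor

$$\varrho(\alpha)=\begin{cases}\alpha/2,&\alpha\le2/\mathrm e,\\[2pt] \exp[-2/(\mathrm e\alpha)],&\alpha\ge2/\mathrm e.\end{cases} \tag{12}$$

It is smaller than one for every $\alpha$. We first estimate the response integral

$$M_p(R,\lambda)=\int_0^\infty S_p\,u_p\,y_p\,dx .$$

Maximizing over $0\le x\le x_p$ gives $(x/x_p)^p\mathrm e^{-2\varepsilon x}\le\varrho^p$ for large $p$. Integrate (11) backwards from $x_p$ and use (9) and Lemma 2(b). This gives $|y_\infty^2\phi_p'|\le p^C\varrho^p$, and hence $|\phi_p-1|\le p^C\varrho^p\mathrm e^{2\varepsilon x}$ on $[0,x_p]$.

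The interval $[0,x_p]$ therefore contributes $O(p^C\varrho^p)$ to $M_p-M_\infty$. So does its complement, by Lemmas 1(c) and 2(c). Consequently

$$M_p-M_\infty=O(p^C\varrho^p), \tag{13}$$

uniformly on the compact sets of Lemma 2. The Wronskian of two stationary solutions with different input rates also gives

$$\partial_RW_p=-M_p(R,0). \tag{14}$$

**Theorem 1.** Fix $\alpha>0$ and let $p\to\infty$ through dissipative orders.

(a) Fix $R>0$ and put $A=A(R,0)$. If $\alpha<2/\mathrm e$, then

$$W_p-W_\infty\sim\frac{\alpha RA^2}{2-i\alpha}\Big(\frac{\alpha p}2\Big)^{i\alpha R}\,\frac1p\Big(\frac{i\alpha}2\Big)^p. \tag{15}$$

If $\alpha=2/\mathrm e$, the same formula holds with an extra factor $1/2$. If $\alpha>2/\mathrm e$, then

$$W_p-W_\infty\sim\frac{2A^2}\alpha\,\frac{\Gamma(1-\mu)}{\Gamma(1+\mu)}\left[\frac{i^pR}{\mathrm e(\mathrm e-i)\sqrt{2\pi p^3}}\right]^\mu\Big(\frac p{\mathrm e}\Big)^{i\alpha R}\mathrm e^{-\mu p}. \tag{16}$$

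(b) For each $K>0$ the CMF has exactly one stationary state with positive rate $\nu_\infty$. Let $J\subset(0,\infty)$ be a compact interval with $\nu_\infty$ in its interior. For large $p$ the D$p$A has exactly one stationary state with rate $\nu_p\in J$, and

$$\limsup_{p\to\infty}|\nu_p-\nu_\infty|^{1/p}=\varrho(\alpha).$$

The error $\nu_p-\nu_\infty$ changes sign infinitely often.

*Proof.* (a) For every $X>0$, Eq. (11) with $\lambda=0$ gives

$$W_p-W_\infty=-\phi_p'(0)=-(u_\infty^2\phi_p')(X)+R\int_0^XE_pu_\infty^2\phi_p\,dx. \tag{17}$$

By (6) and (9),

$$u_\infty(x_p)^2\sim A^2(p/\mathrm e)^{i\alpha R}(2\pi p^3)^{-\mu/2}\mathrm e^{-\mu p}. \tag{18}$$

*Large pulses, $\mu<1$.* Take $X=x_p-Y$. For $s\le0$ we have $|E_p(x_p+s)|\le2\exp(ps/x_p)$, and $p/x_p\to\mathrm e>2\varepsilon$. Lemma 2 then gives, for fixed $Y$,

$$\frac{W_p-W_\infty}{u_\infty(x_p)^2}=-\mathrm e^{2\varepsilon Y}\Phi'(-Y)+O\big(\mathrm e^{-(\mathrm e-2\varepsilon)Y}\big)+o(1).$$

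The series of $\mathsf K_\mu$ gives

$$\Phi=1-\frac{\Gamma(1-\mu)}{\Gamma(1+\mu)}\Big(\frac Z2\Big)^{2\mu}+O(Z^2),$$

and it can be differentiated termwise. Hence, as $Y\to\infty$,

$$-\mathrm e^{2\varepsilon Y}\Phi'(-Y)\to2\varepsilon\,\frac{\Gamma(1-\mu)}{\Gamma(1+\mu)}\Big(\frac\gamma{\mathrm e^2}\Big)^\mu .$$

Together with (18), this is (16).

*Small pulses, $\mu\ge1$.* Take $X=x_p$. The boundary term in (17) is $O(p^{-3\mu/2}\mathrm e^{-\mu p})$. It is negligible compared with $(\alpha/2)^p/p=\mathrm e^{-p(1+\ln\mu)}/p$.

Let $\mathcal G_p(x)=(2\varepsilon)^{p+1}x^p\mathrm e^{-2\varepsilon x}/p!$. By Lemma 1(a), the integrand of (17) equals

$$\frac{i^p}p\Big(\frac\alpha2\Big)^{p+1}\mathcal G_p(x)\;\frac{(1+\theta_p)\,\mathrm e^{2\varepsilon x}u_\infty^2\,\phi_p}{1-ix/p}.$$

The last fraction is bounded. The Gamma density $\mathcal G_p$ is asymptotically Gaussian, with centre $\alpha p/2=p/(\mathrm e\mu)$ and width of order $\sqrt p$.

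If $\mu>1$, almost all its mass lies where $x_p-x\to\infty$, so that $\phi_p\to1$ there. If $\mu=1$, then (6) shows that half of its mass lies there and the other half lies beyond $x_p$. Substituting (9) gives (15) and the factor $1/2$.

(b) A neuron driven at constant rate $R$ has an invariant measure on the circle. Its derivative is proportional to the difference between its image under a pulse and itself. A pulse is a smooth diffeomorphism of the circle, so by iteration the measure has a smooth density. Its transform is therefore $u_\infty$, and $\mathrm{Re}\,W_\infty(R)/\pi$ is the firing rate of this neuron.

A pulse preserves the order of lifted phases and never advances them. Superposing additional Poisson pulses thus shows that $\mathrm{Re}\,W_\infty$ is nonincreasing in $R$. It equals $\varepsilon$ at $R=0$. Hence $\pi R=K\,\mathrm{Re}\,W_\infty(R)$ has exactly one positive root $R_\infty$.

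By (13), (14) and part (a), $W_p\to W_\infty$ in $C^1$ on compact subintervals of $(0,\infty)$. This gives the unique root $R_p=K\nu_p$. The mean value theorem then yields

$$\nu_p-\nu_\infty=\frac{\mathrm{Re}\,(W_p-W_\infty)(R_\infty)}{\pi-K\,\mathrm{Re}\,\partial_RW_\infty(R_\infty)+o(1)},$$

where the denominator is at least $\pi+o(1)$.

Within one residue class of $p$ modulo 4, the argument of (15) or (16) is $\alpha R_\infty\ln p$ plus a constant. This sequence is unbounded and its increments tend to zero. It therefore approaches every angle infinitely often, which proves the last two claims. ∎

### C. Linear stability of the asynchronous regime

We call $\lambda$ an eigenvalue if the linearized equation has a solution $\mathrm e^{\lambda t}\delta w(\psi)$, where $\delta w\ne0$ is smooth and has zero mean. Let $a$ and $b$ be the transforms of $\delta w$ and $\delta w^*$ on $x\ge0$. Both vanish at $x=0$, and

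$$\delta R=-\frac K{2\pi}[a'(0)+b'(0)^*],\qquad a''-\Big(U_p-\frac{i\lambda}x\Big)a=-\delta R\,S_pu_p .$$

The function $b$ obeys the same equation with $\lambda^*$ and $\delta R^*$.

For $\mathrm{Re}\,\lambda\ge0$ the decaying homogeneous solution does not vanish at the origin. Variation of constants therefore gives a unique Schwartz solution $a$ with $a(0)=0$. Multiplying its equation by $y_p$ and integrating yields $a'(0)=\delta R\,M_p$. The eigenvalues in the closed right half-plane are thus exactly the zeros of

$$\mathcal D_p(\lambda)=1+\frac K{2\pi}\left[M_p(R_p,\lambda)+M_p(R_p,\lambda^*)^*\right], \tag{19}$$

and we count them by their order as zeros.

Equation (13) controls bounded frequencies. A truncation could still produce spurious unstable modes whose frequency grows with $p$. This is excluded by the bound

$$|M_p(R,\lambda)|\le C/|\lambda|\qquad(\mathrm{Re}\,\lambda\ge0,\ |\lambda|\ge1). \tag{20}$$

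We prove it in Appendix B, uniformly for large $p\le\infty$ and for $R$ in compact subsets of $(0,\infty)$.

**Theorem 2.** Fix $\alpha,K>0$ and consider the stationary states of Theorem 1(b). Along the dissipative orders, $\mathcal D_p\to\mathcal D_\infty$ uniformly on the whole half-plane $\mathrm{Re}\,\lambda\ge0$.

If the CMF has no eigenvalue on the imaginary axis, then for large $p$ the D$p$A has none either, and the two have the same finite number of unstable eigenvalues. Each simple unstable eigenvalue of the CMF is approximated with an error $O(p^C\varrho^p)$.

*Proof.* The function $M_\infty$ is analytic in $R$, and $R_p-R_\infty=O(\varrho^p)$. Hence (13) gives $\mathcal D_p-\mathcal D_\infty=O(p^C\varrho^p)$ on every closed half-disc. Outside a large half-disc, (20) makes all the $\mathcal D_p$ uniformly close to one. The claims follow from Rouché's theorem and, for a simple zero, from $\mathcal D_\infty'\ne0$. ∎

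### D. Nonlinear evolution

Far from the asynchronous state, the firing rate multiplies the highest derivative of the D$p$A. Even the existence of a solution is then not automatic. Lemma 1(c) shows, however, that the dissipation $d_p$ controls every derivative of $T_p$ uniformly in $p$. Appendix C turns this into the following result.

**Theorem 3.** Fix $\alpha,K,t_1>0$ and a smooth, strictly positive initial phase density. The CMF has a unique global solution $w_\infty$. For all sufficiently large dissipative $p$, the D$p$A has a unique solution $w_p$ on $[0,t_1]$, and this solution is strictly positive. For all $j,m\ge0$,

$$\sup_{t\le t_1,\ \psi}|\partial_\psi^j(w_p-w_\infty)|=O(p^{-m}).$$

In particular, the same bound holds for the firing rate.

This is compatible with Pawula's theorem, since the order needed for positivity depends on the initial density and on $t_1$.

## IV. Two ways in which the hierarchy fails

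### A. Vanishing drive

In the CMF an inhibited neuron cannot fire faster than a free one, so $\nu_\infty\le\sqrt I/\pi$. At small drive, no asynchronous state of a fixed truncation respects this bound.

**Proposition 4.** Fix $g$, $K$ and a dissipative $p$. There is $c>0$ such that, for all sufficiently small $I>0$, every stationary state of the D$p$A with $\nu>0$ has $\nu\ge cg$.

*Proof.* Put $s=\max(\varepsilon,R^{1/(p+1)})$ and

$$\mathcal N(h)=\int_0^\infty\Big[|h'|^2+\Big(\varepsilon^2+\frac{Rx^{p-1}}{p!}\Big)|h|^2\Big]dx .$$

By scaling, $\int|h|^2\le Cs^{-2}\mathcal N(h)$.

The leading term of $U_p$ is $\kappa Rx^{p-1}/p!$, with $\kappa=1$ or $\kappa=-i$. For every $\delta>0$, the lower terms of $RS_p$ are bounded by $\delta Rx^{p-1}+C_\delta R$. Since $R\le s^3$ for $s\le1$, they contribute only $o(1)\mathcal N$, as $s\to0$, to the form

$$\mathfrak a(h,k)=\int_0^\infty(h'k'^*+U_p\,hk^*)\,dx .$$

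For small $s$ this form is therefore bounded with respect to $\mathcal N$, and $|\mathfrak a(h,h)|\ge\mathcal N(h)/2$.

Now $W_p=\mathfrak a(u_p,k)$ for every Schwartz function $k$ with $k(0)=1$. Comparing $k=u_p$ with $k=\mathrm e^{-sx}$ gives $\mathcal N(u_p)\le Cs$, and hence $\int|u_p|^2\le C/s$. The inequality $1\le2\|u_p\|_{L^2}\|u_p'\|_{L^2}$ then gives $\int|u_p'|^2\ge cs$. As $\mathrm{Re}\,\kappa\ge0$, we obtain

$$\mathrm{Re}\,W_p\ge cs-o(s)\ge c'R^{1/(p+1)} .$$

For small $R$ this is incompatible with the self-consistency condition $\mathrm{Re}\,W_p=\pi R/K$. ∎

### B. Distributed amplitudes

Synaptic amplitudes are often modelled as exponential [3] or log-normal [15]. For independent amplitudes with moments $m_j$, Eq. (3) holds with

$$S_p=\sum_{j=1}^p\frac{m_j(ix)^{j-1}}{j!}.$$

Averaging (4) shows that the same orders are dissipative, so $W_p(R)$ is again well defined. The wall, however, no longer recedes.

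**Theorem 5.** Fix $\varepsilon,R>0$ and let $p\to\infty$ through dissipative orders.

(a) For exponential amplitudes of mean one,

$$W_p\to W_\infty+\Big(\int_0^1u_\infty^{-2}dx\Big)^{-1}\ne W_\infty .$$

For each $\varepsilon$, the limiting firing rate differs from the exact one for all $R$ outside a discrete set.

(b) For log-normal amplitudes, $m_j=\exp(\sigma^2j^2/2)$ with $\sigma>0$, one has $W_p\sim(m_p/p!)^{1/(p+1)}$. The firing rate therefore tends to infinity.

*Proof.* (a) Here $S_\infty=1/(1-ix)$ and $E_p=(ix)^p/(1-ix)$. Let $X=p^{1/(2p)}$. Then $X\to1$ and $\int_0^X|E_p|=O(p^{-1/2})$.

For $x\ge X$ we have $|E_p|\ge c\sqrt p$ and $\arg E_p\in[-3\pi/4,0]$. The energy inequality (A2) of Appendix A therefore applies, and gives

$$|u_p(X)|^2\le2\int_X^\infty|u_pu_p'|\,dx\le Cp^{-1/4}|u_pu_p'|(X).$$

Thus $u_p(X)/u_p'(X)\to0$. By continuous dependence on the coefficients in $L^1$, a multiple of $u_p$ converges in $C^1[0,1]$ to the solution $u_\infty(x)\int_x^1u_\infty^{-2}$ of the exact equation.

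This solution cannot also vanish at $x=0$. Otherwise integration by parts would give $\int_0^1\mathrm{Im}\,S_\infty\,|u|^2=0$ for it. The formula for the limit follows.

The correction term is analytic in $R\ge0$, and at $R=0$ it equals $2\varepsilon/(\mathrm e^{2\varepsilon}-1)>0$. Its real part therefore has only isolated zeros.

(b) Put $b_p=(m_p/p!)^{1/(p+1)}$, which tends to infinity, and $\xi=b_px$. The potential becomes

$$\frac{\varepsilon^2}{b_p^2}-R\sum_{j=1}^pa_j(i\xi)^{j-1},\qquad a_j=\frac{m_j}{j!\,b_p^{j+1}} .$$

Here $a_p=1$, and for $j<p$,

$$\ln a_j\le-\tfrac12\sigma^2j(p-j)+\min(j+1,p-j)\ln p .$$

Hence $\sum_{j<p}a_j\to0$, and the potential equals $-R(i\xi)^{p-1}+o(1)\max(1,\xi)^{p-1}$. The argument of (a) now gives $u_p\to1-\xi$ in $C^1[0,1]$. Therefore $W_p/b_p\to1$. ∎

## V. Summary and Discussion

For identical pulses and any fixed positive drive, the DA and the D3A begin a sequence of approximations whose solutions converge to the CMF. First order perturbation theory gives an error $(\alpha/2)^p$ and would predict a breakdown at $\alpha=2$. That law already ceases to hold at $\alpha=2/\mathrm e$, when the dominant wave number $\alpha p/2$ reaches the wall at $p/\mathrm e$. Beyond this point the error is the amplitude reflected by the wall, and it still decays exponentially.

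The table evaluates Eq. (12) for three parameter sets of [8]. The last column is the asymptotic increase of $p$ needed to gain one decimal digit.

| $i_0/g_0^2$ | $K$ | $\alpha$ | $\varrho$ | orders per digit |
|---|---|---|---|---|
| 0.02 | 200 | 0.13 | 0.066 | 0.85 |
| 0.00055 | 210 | 0.77 | 0.39 | 2.4 |
| 0.00055 | 10 | 7.6 | 0.91 | 24 |

These rates are consistent with the success of the D3A in the first case and its poor performance at low drive.

By Theorem 2, all sufficiently high dissipative orders classify any finite set of non-marginal parameter points as the CMF does. The re-entrance found numerically in [8] therefore does not lie beyond all orders.

Proposition 4 qualifies one apparent success of the D3A. Like the CMF, it is reported to be unstable as $i_0\to0$ [8]. In that limit, however, its asynchronous state fires faster than an uncoupled neuron by an unbounded factor. The two instabilities thus concern very different states. Theorem 5 adds that, with distributed amplitudes, agreement between successive orders does not show that they are correct.

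Our results concern the mean-field equations with all modes retained. For $\alpha>2$ the matrices diverge at any fixed mode cutoff, so a computation should remove the cutoff before increasing $p$. Theorem 3 covers oscillating solutions on finite time intervals only. We have not proved convergence of limit cycles, or of the coefficient which distinguishes sub- from super-critical Hopf bifurcations.

## Appendix A: Decaying solutions and proof of Lemma 2

**Existence.** For finite $p$, the coefficient $Q=U_p-i\lambda/x$ behaves as $\kappa Rx^{p-1}/p!$ with $\kappa\in\{1,-i\}$. The Liouville–Green theorem [16] provides solutions asymptotic to $Q^{-1/4}\exp(\pm\int\sqrt Q)$. The decaying one is unique up to a factor and can be chosen analytic in $(R,\lambda)$.

For $p=\infty$, write $Q=\varepsilon^2+q$ with $q=i(R\mathrm e^{ix}-R-\lambda)/x$, and set $-y'/y=\varepsilon+\eta$. The resulting Riccati equation $\eta'=2\varepsilon\eta+\eta^2-q$ is solved by

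$$\eta(x)=\int_x^\infty\mathrm e^{-2\varepsilon(s-x)}(q-\eta^2)\,ds .$$

For large $x_0$ this is a contraction on a ball for the norm $\sup_{x\ge x_0}x|\eta|$. Its solution is analytic in the parameters, also at $R=0$. The identity $2\varepsilon\int\eta=\eta+\int(q-\eta^2)+\text{const}$ gives (9), uniformly on compact parameter sets. The second solution, $y\int y^{-2}$, grows. The contraction needs only $q=O(1/x)$, so it also covers Theorem 5(a).

At the regular singular point $x=0$, every solution is continuous and has $y'=O(|\ln x|)$. If a decaying solution vanished at some $X\ge0$, integration by parts would give

$$\int_X^\infty\Big(R\,\mathrm{Im}\,S_p+\frac{\mathrm{Re}\,\lambda}x\Big)|y|^2dx=0,$$

which contradicts (4). Thus $y_p$ can be normalized at the origin and has no zeros. Together with (9), this gives

$$|y_\infty(s)/y_\infty(x)|^2\le C\mathrm e^{-\varepsilon(s-x)}\qquad(s\ge x\ge0). \tag{A1}$$

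**Behind the wall.** To prove Lemma 2, it suffices to treat sequences along which $(R,\lambda)$ converges and $p$ modulo 4 is fixed.

By Lemma 1(b), there is $s_0>0$ such that $\mathrm{Re}(\mathrm e^{i\vartheta}Q)\ge c|E_p|$ for $x\ge x_p+s_0$. Multiply (8) by $\mathrm e^{i\vartheta}y_p^*$, integrate from $X\ge x_p+s_0$, and take real parts. Since $\cos\vartheta>0$,

$$G(X)\equiv\int_X^\infty(|y_p'|^2+|E_p||y_p|^2)\,dx\le C|y_py_p'|(X)\le-C|E_p(X)|^{-1/2}G'(X). \tag{A2}$$

Integrating this differential inequality with Lemma 1(b) gives

$$G(X)\le C\,G(x_p+s_0)\exp[-c(X/x_p)^{p/2}]. \tag{A3}$$

**At the wall.** Rescale $y_p(x_p+s)$ so that its Cauchy data at $s_0$ form a unit vector. By Lemma 1(a), subsequences converge locally in $C^1$ to nonzero solutions of

$$y''=[\varepsilon^2+\gamma\exp(\mathrm es)]\,y .$$

By (A2) and Fatou's lemma, each limit is square integrable at $+\infty$.

In the variable $Z$ this is the modified Bessel equation of order $\mu$, and $|\arg Z|<\pi/2$. Each limit is therefore a multiple of $\mathsf K_\mu(Z)$. By (9), $y_\infty(x_p+s)/y_\infty(x_p)\to\mathrm e^{-\varepsilon s}$, which is proportional to $Z^{-\mu}$. Hence there are constants $c_p\ne0$ such that $\phi_p(x_p+s)/c_p\to\Phi(s)$ locally in $C^1$.

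**In front of the wall.** Put $X=x_p-Y$. Equations (11) and (A1) give, for $x\le X$,

$$|\phi_p'(x)|\le C\mathrm e^{-\varepsilon(X-x)}|\phi_p'(X)|+C\int_x^X\mathrm e^{-\varepsilon(s-x)}|E_p\phi_p|\,ds. \tag{A4}$$

Integrating in $x$, we find

$$\int_0^X|\phi_p'|\le\delta\sup_{[0,X]}|\phi_p|,\qquad\delta=C\Big(\Big|\frac{\phi_p'}{\phi_p}(X)\Big|+\int_0^X|E_p|\Big).$$

Here $\limsup_p\delta\le C[\,|\Phi'/\Phi|(-Y)+\exp(-\mathrm eY)\,]$, which tends to zero as $Y\to\infty$. Since $\phi_p(0)=1$, we obtain $\sup_{[0,X]}|\phi_p-1|\le\delta/(1-\delta)$.

Evaluating this at $X$ and letting $Y\to\infty$ shows that $c_p\to1$. This proves (a) and, with (A4), also (b).

Finally, (a) and (A2) give $G(x_p+s_0)\le C|y_\infty(x_p)|^2$. Summing (A3) over dyadic ranges of $(x/x_p)^p$ proves (c). The interval $[x_p,x_p+s_0]$ is covered by (a). ∎

## Appendix B: The response at high frequency

We prove (20). Write $y=y_p$, $Q=U_p-i\lambda/x$ and $\Lambda=1+|\lambda|$, and set $x_\infty=\infty$. In this appendix the constants are also independent of $\lambda$.

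**A weighted bound.** Let $\chi$ be a smooth cutoff equal to one on $[0,1/2]$ and to zero beyond 1. With $k=-i\lambda$, define

$$\zeta=\chi(x)\Big[1+kx\ln x+\frac{k^2}2x^2\ln x+\Big(\frac{U_p(0)}2-\frac{3k^2}4\Big)x^2\Big].$$

The function $F=\zeta''-Q\zeta$ is supported in $[0,1]$ and satisfies $|F|\le C\Lambda^3x(1+|\ln x|)$.

Since $y-\zeta$ vanishes at the origin, the imaginary part of its energy identity gives

$$R\int_0^\infty\mathrm{Im}\,S_p\,|y-\zeta|^2dx\le\int_0^1|F|\,|y-\zeta|\,dx .$$

By (4), $\mathrm{Im}\,S_p\ge x/3$ on $[0,1]$. The Cauchy–Schwarz inequality then yields

$$\int_0^\infty\mathrm{Im}\,S_p\,|y|^2dx\le C\Lambda^6. \tag{B1}$$

**Removing the zeros of the weight.** Let $0\le X\le x_p$ and $H=[X,X+l]$, with $l=c_0/\Lambda$. On $H$ we have $|Q(s)|\le C+|\lambda|/s$, so $\int_H(s-X)|Q|\,ds\le Cc_0$.

Taylor's formula at the right endpoint shows that $y$ differs from an affine function by at most $Cc_0\sup_H|y|$. For small $c_0$ it follows that

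$$\sup_H|y|^2\le\frac Cl\int_{H'}|y|^2dx$$

for each quarter $H'$ of $H$.

One of these quarters is at distance at least $l/4$ from $2\pi\mathbb Z$. On it, (4) gives $\mathrm{Im}\,S_p\ge cl^2/(1+X)$. Therefore $|y(X)|^2\le C\Lambda^9(1+X)$. Beyond $x_p$ we use (B1) and $\mathrm{Im}\,S_p\ge c$. Altogether,

$$\|(1+x)^{-2}y\|_{L^2}\le C\Lambda^{9/2}. \tag{B2}$$

**Integration by parts.** Put $h_0=S_pu_p$ and $h_{n+1}=(\partial_x^2-U_p)(ixh_n)$. Equation (8) gives $\lambda\int yh_n=ih_n(0)+\int yh_{n+1}$. Iterating six times,

$$M_p=\sum_{n=0}^5\frac{ih_n(0)}{\lambda^{n+1}}+\frac1{\lambda^6}\int_0^\infty yh_6\,dx .$$

Each $h_n$ is a linear combination of $u_p$ and $u_p'$. Its coefficients are fixed polynomials in $x$, $R$, $S_p$ and the derivatives of $S_p$. Lemmas 1(c) and 2(b,c), used only at $\lambda=0$, therefore bound $h_n(0)$ and $\|(1+x)^2h_6\|_{L^2}$ uniformly in $p$. For $p=\infty$ the same bounds follow from (9). By (B2) the last term is $O(|\lambda|^{-3/2})$, which proves (20). ∎

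## Appendix C: Proof of Theorem 3

**An energy inequality.** For $a=\sum_{m\ge1}c_m\ell_m$, define

$$\|a\|_n^2=\sum_{m\ge1}m^{2n-1}|c_m|^2 .$$

Then $\|a\|_0^2=\int|a|^2dx/x$, and $|a'(0)|\le2\varepsilon\sum|c_m|\le C\|a\|_2$.

Let $G_k=x\,\partial_x^k$ for $k=0,1,2$. The span of these operators is closed under commutators. They act tridiagonally on the $\ell_m$, with entries $O(m)$, and $(\varepsilon^2G_0-G_2)\ell_m=2\varepsilon m\,\ell_m$. Equation (3) takes the form

$$\partial_tf=(\mathcal L+RT_p)f,\qquad\mathcal L=i(G_2-\varepsilon^2G_0),$$

where $\mathcal L$ generates a unitary group for each norm $\|\cdot\|_n$.

For a word $\omega=G_{k_1}\cdots G_{k_r}$, put $\deg\omega=k_1+\dots+k_r$. For fixed $0<\beta<1$, the energy

$$\mathcal E_n(a)=\sum_{\text{words of length}\le n}\beta^{\deg\omega}\|\omega a\|_0^2$$

is equivalent to $\|a\|_n^2$.

For a smooth multiplier $T$ one has

$$[G_1,T]=T'G_0,\qquad[G_2,T]=2T'G_1+T''G_0 .$$

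Thus $[\omega,T]$ is a sum of terms $T^{(j)}\omega'$, where $j\ge1$, the word $\omega'$ has the same length as $\omega$, and $\deg\omega'=\deg\omega-j$. Also, $[\omega,\mathcal L]$ is a combination of words of the same length.

Suppose that

$$d=-\mathrm{Re}\,T\ge0,\qquad|T^{(j)}|\le C_j(1+d)\quad(j\ge1), \tag{C1}$$

and that $\partial_ta=(\mathcal L+RT)a+F$ with $R(t)\ge0$. In $\dot{\mathcal E}_n$, multiplication by $T$ contributes

$$-2R\sum_\omega\beta^{\deg\omega}\|\sqrt d\,\omega a\|_0^2 .$$

The commutators with $T$ lower the degree, so they contribute at most

$$C_n\sqrt\beta\,R\sum_\omega\beta^{\deg\omega}\|\sqrt{1+d}\,\omega a\|_0^2 .$$

For small $\beta$ the part containing $d$ is absorbed, and

$$\frac d{dt}\mathcal E_n^{1/2}\le C_n(1+R)\,\mathcal E_n^{1/2}+C_n\|F\|_n. \tag{C2}$$

The constants depend on $T$ only through the $C_j$ in (C1).

**Bounded multipliers.** Suppose that $T(0)=0$ and that $T$ and all its derivatives are bounded. The commutator formulas show that $T$ is bounded for every $\|\cdot\|_n$. For $n\ge2$, the self-consistent equation for $f-\mathrm e^{-\varepsilon x}$ is then a locally Lipschitz perturbation of a unitary group. It has a unique smooth solution, which continues as long as $\int|R|\,dt$ stays finite.

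This applies to the CMF. Along characteristics, $w_\infty\ge\min w(\cdot,0)\,\exp(-\int_0^tR)>0$. Pulses never advance the phase, so

$$\frac d{dt}\int_{-\pi}^\pi\psi\,w_\infty\,d\psi\le2\varepsilon-2\pi\nu .$$

Hence $\int_0^t\nu\le1+\varepsilon t/\pi$. The CMF solution is therefore global, and $R_\infty(t)\ge R_{\min}>0$ on $[0,t_1]$.

**Comparison.** For $N\ge p$, replace $T_p$ by $T^N=T_p\circ\chi_N$. Here $\chi_N$ is smooth and nondecreasing, equals $x$ on $[0,N]$, is constant beyond $N+1$, and has derivatives bounded uniformly in $N$. By Lemma 1(c), the bounded multiplier $T^N$ satisfies (C1) uniformly in $p$ and $N$. Let $(f^N,R^N)$ be the corresponding self-consistent solution.

Put $\tilde f=\chi(4x/p)f_\infty$, with the cutoff $\chi$ of Appendix B. On its support $x\le p/4$, the difference $T_p-T_\infty$ and each of its derivatives are exponentially small in $p$. Moreover, $f_\infty(t)$ is bounded in the Schwartz space for $t\le t_1$.

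Consequently $a=f^N-\tilde f$ satisfies $\|a(0)\|_n=O(p^{-m})$ and

$$\partial_ta=(\mathcal L+R^NT^N)a+(R^N-R_\infty)T_p\tilde f+O(p^{-m})$$

in every norm $\|\cdot\|_n$ and for every $m$. Here $\|T_p\tilde f\|_n\le C_n$ and $|R^N-R_\infty|\le C\|a\|_2$.

As long as $|R^N-R_\infty|\le R_{\min}/2$, inequality (C2) and Gronwall's lemma give

$$\|a(t)\|_n\le C_{n,m}\,p^{-m}\qquad(n\ge2). \tag{C3}$$

For large $p$, the case $n=2$, $m=1$ keeps $|R^N-R_\infty|$ strictly below $R_{\min}/2$. So the solution exists, and (C3) holds, on all of $[0,t_1]$, uniformly in $N$.

**Removing the regularization.** For fixed $p$, the time derivatives of $f^N$ are also bounded in every norm, uniformly in $N$. The Arzelà–Ascoli theorem gives a limit along a subsequence $N\to\infty$. This limit solves the D$p$A and satisfies (C3). By (2), this is the bound stated in the theorem. Positivity follows from the lower bound on $w_\infty$.

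Any other smooth solution with the same initial density obeys the same comparison, so its rate is also positive. The difference of two such solutions satisfies (C2) with $F=(R_1-R_2)T_pf_2$. Gronwall's lemma with $n=2$ shows that it vanishes. ∎
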